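# A SMOOTHED ANALYSIS OF SELF-ADAPTIVE ALGORITHMS FOR FINITE-DIMENSIONAL CONVEX BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a strongly convex function $\omega$ over the minimizers of $g(x)+f_\lambda(Ax)$, where $g,f$ are arbitrary closed proper convex functions on Euclidean spaces and $f_\lambda$ is the Moreau–Yosida approximation of $f$. For Lebesgue-almost every matrix $A$ for which the problem has a nonzero solution, we prove that a self-adaptive inertial algorithm converges linearly. No error bound, constraint qualification or consistency condition is assumed. The algorithm does not use $\|A\|$, but it must project onto $\operatorname{argmin}f$ and minimize $\omega$ plus a linear function over $\operatorname{argmin}g$. We also obtain polynomial iteration bounds, in terms of the norms of the solution and a multiplier, when $A$ is an arbitrary matrix plus Gaussian noise. These follow from a quadratic growth theorem whose constant has the optimal order for small noise. A companion theorem gives an error bound of optimal order for randomly shifted monotone inclusions with bounded domain.

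**Keywords.** Convex bilevel optimization; Error bound; Linear convergence; Self-adaptive algorithm; Smoothed analysis.

## 1. INTRODUCTION

Inverse problems and feasibility models often have many solutions, and a second criterion is used to choose among them. This leads to the convex bilevel problem
$$\min_{x\in\Omega}\ \omega(x),\tag{1.1}$$
where $\omega$ is strongly convex and $\Omega$ is the solution set of an inner problem. Zhao and Duan [24] considered the inner problem
$$\min_x\ g(x)+f(Ax)\tag{1.2}$$
with nonsmooth convex $g$ and $f$, and its regularized form
$$\min_x\ g(x)+f_\lambda(Ax),\qquad f_\lambda(z)=\min_{z'}\Big\{f(z')+\frac1{2\lambda}\|z-z'\|^2\Big\}.\tag{1.3}$$
Put $C=\operatorname{argmin}g$ and $Q=\operatorname{argmin}f$. We call the problem *consistent* if $C\cap A^{-1}Q\neq\emptyset$. In that case this intersection is the solution set of both (1.2) and (1.3).

In 2017, Sabach and Shtern [17] treated (1.1) by the averaging scheme
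$$x_{n+1}=\beta_n\big(x_n-\tau\nabla\omega(x_n)\big)+(1-\beta_n)s_n,\qquad \beta_n\to0,\quad \sum\beta_n=\infty,\tag{1.4}$$
where $s_n$ is a proximal gradient step for the inner problem. Shehu, Vuong and Zemkoho [19] added inertia. In 2023, Zhao and Duan [24] combined these schemes with the norm-free step-size of Moudafi and Thakur [14], and stated strong convergence theorems for consistent problems. In their experiments $A$ is random, and fewer than twenty iterations meet the stopping test.

Their theorems give no rate. In fact, the first map in (1.4) is a contraction and $\|s_n-x^*\|\le\|x_n-x^*\|$, so
$$\beta_n\tau\|\nabla\omega(x^*)\|\le\|x_{n+1}-x^*\|+\|x_n-x^*\|.$$
Thus the errors of (1.4) are not even summable unless $\nabla\omega(x^*)=0$. Other first-order methods are also sublinear in the worst case, as long as the iteration count is below a fixed fraction of the dimension [15].

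Linear rates are usually derived from an error bound, which is either assumed or verified for specially structured functions [8, 25]. Generic versions of such bounds are known when linear terms are perturbed. They rest on the differentiability theorems of Alexandrov and Mignot [13] or on semialgebraic geometry [7], and they are qualitative. For almost every design matrix, the lasso has a unique solution [21]. Quantitative results are available for random designs in signal recovery [16] and for random linear programs [23]. The smoothed model of Spielman and Teng [20] is more demanding, because it allows an arbitrary matrix with a small random perturbation. In this model, Sankar, Spielman and Teng [18] bounded the conditioning of linear systems, and Anagnostides and Sandholm [1] proved polynomial bounds for first-order methods on matrix games.

We show that perturbing the matrix alone is enough for (1.1) and (1.3), whatever the convex functions are. Let $A\in\mathbb R^{k\times m}$ and $N=m+k$, and let each entry of $A$ carry independent Gaussian noise of standard deviation $\sigma$.

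- Theorem 3.1 concerns $\psi(x)+\varphi(Ax)$, with $\psi$ convex and $\varphi$ convex and smooth. It gives quadratic growth at a minimizer $x^*$ with $\nabla\varphi(Ax^*)\ne0$. When the smoothness constant and the sizes of these two vectors are fixed, the inverse growth constant is $O((\sqrt N/\sigma+N)/\delta)$ with probability $1-\delta$. The term $\sqrt N/(\sigma\delta)$ cannot be improved.
- Theorem 3.4 gives linear convergence to the solution of (1.1) and (1.3) for almost every $A$ for which that solution exists and is nonzero. It also gives iteration bounds. For normalized split feasibility constraints with a fixed feasibility margin and $Q$ bounded away from the origin, small noise leads to $O(N^{1/4}(\sigma\delta)^{-1/2})$ iterations times a logarithm (Corollary 3.5).
- Theorem 3.6 removes all smoothness, provided that the domain is bounded and the linear terms are perturbed. For matrix games, perturbing the matrix suffices, and the resulting error bound constant is $O(\sqrt{N\log N}/(\sigma\delta))$.

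To our knowledge, these are the first smoothed bounds of this kind for arbitrary convex data. The algorithms are assembled from known parts: the accelerated method of Beck and Teboulle [4], its dual use [5], and restarts in the spirit of [2]. The new part is the proof of the growth conditions. It develops the observation, used for instance in [10], that a Lipschitz convex function has a small Laplacian on average. We apply this idea to the optimal value as a function of the matrix, and control all scales at once by a dimension-free maximal inequality.

## 2. PRELIMINARIES

All spaces are Euclidean, and $\|\cdot\|$ denotes the Euclidean or the operator norm. We write $\Gamma_0$ for the class of closed proper convex functions, $\varphi^*$ for the conjugate of $\varphi$, $\iota_Q$ for the indicator function of $Q$, $P_Q$ for the projection onto $Q$, and $\mathbb B$ for the closed unit ball. A function is *$\ell$-smooth* if its gradient is $\ell$-Lipschitz. Linear convergence means $\|x_n-x^*\|\le cq^n$ for some $c>0$ and $q\in(0,1)$. From now on, constants in $O(\cdot)$ are absolute.

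**Lemma 2.1** (see [3]). *A function $\varphi\in\Gamma_0$ is $\ell$-smooth if and only if $\varphi^*$ is $1/\ell$-strongly convex. In that case,*
$$\varphi(z')\ge\varphi(z)+\langle\nabla\varphi(z),z'-z\rangle+\frac1{2\ell}\|\nabla\varphi(z')-\nabla\varphi(z)\|^2 .$$

**Lemma 2.2** (see [22]). *If $W\in\mathbb R^{k\times m}$ has independent standard normal entries and $N=m+k$, then $\mathbb E\|W\|\le\sqrt{2N}$ and $\mathbb P(\|W\|>3\sqrt N)\le e^{-N/2}$.*

**Lemma 2.3** (Hopf's maximal inequality, see [9]). *Let $P$ be a positive linear operator on $L^1$ of a probability space that preserves constants and expectations. For $h\in L^1$ and $\Lambda>0$,*
$$\mathbb P\Big(\sup_{n\ge1}\frac1n\sum_{i<n}P^ih>\Lambda\Big)\le\frac{\mathbb E h_+}{\Lambda}.$$

**Definition 2.4.** For a standard Gaussian vector $\xi'$, the Ornstein–Uhlenbeck semigroup is
$$P_th(p)=\mathbb E\,h(e^{-t}p+s_t\xi'),\qquad s_t=\sqrt{1-e^{-2t}}.$$
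It preserves the standard Gaussian measure. We have $s_t^2\le2t$ for all $t\ge0$, and $s_t^2\ge t$ for $t\le1/2$.

**Lemma 2.5.** *Under the standard Gaussian measure, the following hold for every $\Lambda>0$.*

(i) *If $V$ is Lipschitz and $P_tV-V\le tZ$ for all $t>0$, where $Z\ge0$, then*
$$\mathbb P\Big(\sup_{t>0}\frac{V-P_tV}{t}>\Lambda\Big)\le\frac{\mathbb EZ}\Lambda .$$

(ii) *If $q\ge0$ is bounded and measurable, then $\mathbb P\big(\sup_{t>0}\frac1t\int_0^tP_rq\,dr>\Lambda\big)\le\mathbb Eq/\Lambda$.*

*Proof.* For (i), fix $\tau>0$ and put $h=(V-P_\tau V)/\tau$. Since $\mathbb Eh=0$ and $h\ge-Z$, we have $\mathbb Eh_+=\mathbb Eh_-\le\mathbb EZ$. The averages in Lemma 2.3, with $P=P_\tau$, equal $(V-P_{n\tau}V)/(n\tau)$. Take $\tau=2^{-j}$, let $j\to\infty$, and use continuity in $t$. For (ii), argue in the same way with $h=\frac1\tau\int_0^\tau P_rq\,dr$. □

**Lemma 2.6** (see [11]). *Let $S$ be nonexpansive on a Hilbert space, with a fixed point $z^*$. The iterates $z_{i+1}=\frac1{i+2}z_0+\frac{i+1}{i+2}Sz_i$ satisfy $\|z_n-Sz_n\|\le2\|z_0-z^*\|/(n+1)$.*

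## 3. MAIN RESULTS

We first prove the growth theorem, then apply it to the bilevel problem, and finally treat problems without a smooth term. A *$\sigma$-perturbed matrix* is a matrix $B=B_0+\sigma W$, where $B_0$ is fixed and arbitrary, $\sigma>0$, and $W$ has independent standard normal entries. Its number of rows plus its number of columns is denoted by $N$.

Let $\psi\in\Gamma_0$, and let $\varphi$ be convex and $\ell$-smooth. Neither depends on $W$. Put
$$\Psi_B(u)=\psi(u)+\varphi(Bu).\tag{3.1}$$

**Theorem 3.1.** *Let $B$ be $\sigma$-perturbed. Fix $R,\rho>0$ and $\delta\in(0,1)$, and set*
$$M=\frac{R\rho\sqrt N}{\sigma}+\ell NR^2 .$$
*With probability at least $1-\delta$, the following holds. If $u^*$ minimizes $\Psi_B$, $\|u^*\|\le R$, and $p^*=\nabla\varphi(Bu^*)$ satisfies $\|p^*\|\le\rho$, then*
$$\|p^*\|^2\,\|u-u^*\|^2\le\frac{2000M}{\delta}\big(\Psi_B(u)-\Psi_B(u^*)\big)\qquad\text{whenever }\|u-u^*\|\le R.\tag{3.2}$$

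*Proof.* **Step 1. Reduction to bounded data.** We may assume that $\operatorname{dom}\psi$ meets $R\mathbb B$ and that $\operatorname{dom}\varphi^*$ meets $\rho\mathbb B$, since otherwise there is nothing to prove. Put
$$\tilde\psi=\psi+\iota_{2R\mathbb B},\qquad \tilde\varphi=(\varphi^*+\iota_{\rho\mathbb B})^* .$$
Then $\tilde\varphi\le\varphi$, the function $\tilde\varphi$ is $\ell$-smooth, and $\|\nabla\tilde\varphi\|\le\rho$. Wherever $\|\nabla\varphi\|\le\rho$, the two functions have the same value and gradient.

Hence any $u^*$ as in the statement also minimizes $\tilde\psi+\tilde\varphi\circ B$, with the same value and the same $p^*$. The new objective is at most $\Psi_B$ on $2R\mathbb B$, so it suffices to prove (3.2) for it. We therefore assume that $\operatorname{dom}\psi\subset2R\mathbb B$ and $\|\nabla\varphi\|\le\rho$. The value
$$V(W)=\min_u\Psi_{B_0+\sigma W}(u)$$
is then attained for every $W$, and
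$$|V(W_1)-V(W_2)|\le2R\rho\sigma\|W_1-W_2\|.\tag{3.3}$$

**Step 2. Comparison of two points under fresh noise.** Fix $W$, a minimizer $u^*$, and a point $u\in\operatorname{dom}\psi$. Put
$$\Delta=\Psi_B(u)-\Psi_B(u^*),\qquad p=\nabla\varphi(Bu),\qquad d=\|pu^{\mathsf T}-p^*u^{*\mathsf T}\|_F ,$$
where $\|\cdot\|_F$ is the Frobenius norm. Let $W'$ be a new standard Gaussian matrix. Testing the problem with matrix $B+\sigma s_tW'$ at $u^*$ and at $u$, and using smoothness, gives
$$\begin{aligned}V(W+s_tW')\le{}&V(W)+\Delta+\sigma s_t\min\{\langle p^*,W'u^*\rangle,\langle p,W'u\rangle\}\\&+\frac{\ell\sigma^2s_t^2}{2}\big(\|W'u^*\|^2+\|W'u\|^2\big).\end{aligned}$$
The two variables in the minimum are centered Gaussians whose difference has standard deviation $d$. The minimum therefore has mean $-d/\sqrt{2\pi}$. The last term has mean at most $8\ell\sigma^2NR^2t$.

By (3.3), replacing $W$ by $e^{-t}W$ on the left changes that side by at most $2R\rho\sigma t\|W\|$. Consequently,
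$$\frac{\sigma s_td}{\sqrt{2\pi}}\le\Delta+(V-P_tV)(W)+tZ(W),\qquad Z(W):=2R\rho\sigma\|W\|+8\ell\sigma^2NR^2.\tag{3.4}$$

**Step 3. Control of all scales.** Taking $u=u^*$ in (3.4) shows that $P_tV-V\le tZ$ everywhere. By Lemma 2.2, $\mathbb EZ\le8\sigma^2M$. Put $\Lambda=16\sigma^2M/\delta$. Lemma 2.5(i) and Markov's inequality show that, with probability at least $1-\delta$,
$$Z\le\Lambda\qquad\text{and}\qquad V-P_tV\le\Lambda t\quad\text{for all }t>0.$$
This event does not depend on $u$. On it, (3.4) yields
$$\frac{\sigma d\sqrt t}{\sqrt{2\pi}}\le\Delta+2\Lambda t,\qquad 0<t\le\tfrac12 .$$
We claim that
$$d^2\le16\pi\Lambda\Delta/\sigma^2=256\pi M\Delta/\delta.\tag{3.5}$$
If $0<\Delta\le\Lambda$, take $t=\Delta/(2\Lambda)$. If $\Delta=0$, let $t\to0$. If $\Delta>\Lambda$, use $d\le4R\rho\le\Lambda/\sigma$.

Since $-B^{\mathsf T}p^*\in\partial\psi(u^*)$, Lemma 2.1 gives $\|p-p^*\|^2\le2\ell\Delta$. Moreover,
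$$p^*(u-u^*)^{\mathsf T}=(pu^{\mathsf T}-p^*u^{*\mathsf T})-(p-p^*)u^{\mathsf T}.$$
Together with (3.5), this gives
$$\|p^*\|^2\|u-u^*\|^2\le2d^2+16\ell R^2\Delta\le(512\pi+16)M\Delta/\delta,$$
which proves (3.2). □

The factor $\|p^*\|$ cannot be omitted. If $\psi=0$ and $\varphi(z)=\|z\|^4$ near the origin, then quadratic growth at $u^*=0$ fails for every matrix.

The next algorithm minimizes (3.1) without knowing $\|B\|$ or the growth constant. Write $\theta=\varphi\circ B$.

**Algorithm 1**

**Step 0.** Choose a unit vector $e$ with $Be\ne0$. Set $\mu=1/(\ell\|Be\|^2)$, $u_0=0$, $n_0=1$ and $j=0$.

**Step 1.** Set $z_0=v_1=u_j$ and $t_1=1$. For $i=1,\dots,n_j$, compute
$$\begin{cases}z_i=\operatorname{prox}_{\mu\psi}\big(v_i-\mu\nabla\theta(v_i)\big),\\ t_{i+1}=\tfrac12\big(1+\sqrt{1+4t_i^2}\big),\\ v_{i+1}=z_i+\frac{t_i-1}{t_{i+1}}(z_i-z_{i-1}).\end{cases}$$
Before accepting $z_i$, halve $\mu$ and recompute $z_i$ as often as needed to obtain
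$$\theta(z_i)\le\theta(v_i)+\langle\nabla\theta(v_i),z_i-v_i\rangle+\frac1{2\mu}\|z_i-v_i\|^2.\tag{3.6}$$

**Step 2.** Let $u_{j+1}$ be a point among $z_1,\dots,z_{n_j}$ with the least value of $\Psi_B$. For $j\ge1$, put $d_j=\Psi_B(u_j)-\Psi_B(u_{j+1})$. If $j\ge2$ and $d_j>d_{j-1}/2$, set $n_{j+1}=2n_j$. Otherwise set $n_{j+1}=n_j$. Increase $j$ by one and return to Step 1.

An *iteration* is one accepted $z_i$, a *stage* is one execution of Step 1, and the *current point* is the latest $u_j$. Test (3.6) holds whenever $\mu\le1/(\ell\|B\|^2)$. Hence
$$1/\mu\le L:=2\ell\|B\|^2$$
throughout, and the entire run has at most $1+2\log_2(\|B\|/\|Be\|)$ rejected trials.

**Lemma 3.2.** *Let $u^*$ minimize $\Psi_B$. Suppose that, for some $\gamma>0$,*
$$\Psi_B(u)-\Psi_B(u^*)\ge\gamma\|u-u^*\|^2\qquad\text{whenever }\|u-u^*\|\le\|u^*\|.$$
*Let $\kappa\ge\max\{1,L/\gamma\}$ and $\varepsilon\in(0,1)$. After $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ iterations, and at all later times, the current point is within $\varepsilon\|u^*\|$ of $u^*$.*

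*Proof.* Let $\mu_i$ be the step accepted for $z_i$. Within a stage, [4, Lemma 4.1 and the proof of Theorem 4.4] gives $t_i\ge(i+1)/2$ and
$$2\mu_it_i^2\big(\Psi_B(z_i)-\Psi_B(u^*)\big)+\|t_iz_i-(t_i-1)z_{i-1}-u^*\|^2\le\|u_j-u^*\|^2.\tag{3.7}$$
The point $z_i$ is a convex combination of $z_{i-1}$ and $t_iz_i-(t_i-1)z_{i-1}$. By induction, all $z_i$ and $u_j$ lie within $\|u^*\|$ of $u^*$.

Put $\Delta_j=\Psi_B(u_j)-\Psi_B(u^*)$. The growth assumption and (3.7) give, for $j\ge1$,
$$L\|u_j-u^*\|^2\le\kappa\Delta_j,\qquad \Delta_{j+1}\le\frac{2\kappa}{n_j^2}\Delta_j,\qquad\Delta_1\le\frac L2\|u^*\|^2.\tag{3.8}$$
By (3.6), $\Psi_B(z_1)\le\Psi_B(z)+\frac L2\|z-u_j\|^2$ for every $z$. Taking $z=u_j+(u^*-u_j)/\kappa$ gives
$$d_j\ge\Delta_j/(2\kappa).\tag{3.9}$$

If $j\ge2$ and $n_{j-1}\ge\sqrt{6\kappa}$, then $\Delta_j\le\Delta_{j-1}/3$. Hence $d_{j-1}\ge2\Delta_j\ge2d_j$, and no doubling follows stage $j$. All stage lengths are therefore less than $4\sqrt{6\kappa}<10\sqrt\kappa$.

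Consider a maximal block of stages of equal length, starting at an index $a\ge1$. If $j$ belongs to this block and is not its last index, then $d_j\le2^{a-j}d_a\le2^{a-j}\Delta_1$. By (3.8) and (3.9),
$$\Delta_j\le2^{a-j}\kappa L\|u^*\|^2.$$
Thus each block has at most $2\log_2(\kappa/\varepsilon)+2$ stages with $\Delta_j>\varepsilon^2L\|u^*\|^2/\kappa$. The distinct stage lengths sum to at most $20\sqrt\kappa$. Since $\Delta_j$ is nonincreasing, the first inequality in (3.8) finishes the proof. □

We now turn to the bilevel problem.

**Assumption A.**

(a) $g\in\Gamma_0(\mathbb R^m)$, $f\in\Gamma_0(\mathbb R^k)$, $\lambda>0$, and $\Omega$ is the solution set of (1.3).

(b) $\omega:\mathbb R^m\to\mathbb R$ is $\varpi$-strongly convex.

(c) Function values and the proximal maps of $g$ and $f$ can be evaluated. If $C$ and $Q$ are nonempty, so can $P_Q$ and
$$X(p)=\operatorname*{argmin}_{x\in C}\{\omega(x)+\langle p,x\rangle\}.$$

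For $\omega(x)=\frac12\|x-c\|^2$, we have $X(p)=P_C(c-p)$. When $\Omega\neq\emptyset$, we write $x^*$ for the solution of (1.1).

Two problems of the form (3.1) will be used. The first is (1.3) itself:
$$\psi=g,\qquad\varphi=f_\lambda,\qquad B=A,\qquad\ell=1/\lambda.\tag{P}$$
Here $\nabla\varphi=(I-\operatorname{prox}_{\lambda f})/\lambda$. The second is defined when $C$ and $Q$ are nonempty:
$$\psi=\iota_Q^*,\qquad\varphi(p)=(\omega+\iota_C)^*(-p),\qquad B=A^{\mathsf T},\qquad\ell=1/\varpi.\tag{D}$$
Here $\nabla\varphi=-X$, and the proximal step of Algorithm 1 reads
$$z_i=\mu(I-P_Q)q_i,\qquad q_i=AX(A^{\mathsf T}v_i)+v_i/\mu.$$
The value needed in Step 2 is $\iota_Q^*(z_i)=\langle z_i,P_Qq_i\rangle$.

A minimizer $y^*$ of (D) is called a *multiplier*. Its optimality condition says that $x=X(A^{\mathsf T}y^*)$ satisfies $Ax\in Q$ and $y^*\in\partial\iota_Q(Ax)$. Thus, if a multiplier exists, the problem is consistent and $X(A^{\mathsf T}y^*)=x^*$.

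**Algorithm 2**

**Step 0.** Start one run of Algorithm 1 on (P). If $C$ and $Q$ are nonempty, start a second run on (D). Set $n=1$.

**Step 1.** Perform one iteration of each run. Let $x_n^P$ be the current point of the first. Let $y_n$ be the current point of the second, and put $x_n^D=X(A^{\mathsf T}y_n)$.

**Step 2.** Output $x_n=x_n^D$ if the second run exists and $\operatorname{dist}(Ax_n^D,Q)\le1/n$. Otherwise output $x_n=x_n^P$. Increase $n$ by one and return to Step 1.

**Lemma 3.3.** *For almost every $A$, if $C\cap A^{-1}Q$ contains a nonzero point, then a multiplier exists.*

*Proof.* By Fenchel–Rockafellar duality [3], it suffices to show that $0\in\operatorname{int}(AC-Q)$. If this fails, there is a unit vector $y$ such that
$$\langle y,Ax-z\rangle\ge0\qquad\text{for all }x\in C,\ z\in Q.\tag{3.10}$$
Fix an index $j$ and all columns $a_i$ of $A$ with $i\ne j$. The values of $a_j$ for which $C\cap A^{-1}Q$ contains a point with $x_j>0$ form the set
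$$S=\Big\{\frac{z-\sum_{i\ne j}x_ia_i}{x_j}:\ x\in C,\ x_j>0,\ z\in Q\Big\}.$$
This is a linear-fractional image of a convex set, so it is convex.

If $a_j\in S$ and (3.10) holds, then $a_j+ty\notin S$ for every $t>0$. Indeed, this change adds $tx_j>0$ to the left side of (3.10). Thus $a_j$ lies on the boundary of $S$, which is a null set. The case $x_j<0$ is symmetric. The exceptional matrices form a Borel set, so Fubini's theorem and a union over $j$ prove the lemma. □

**Theorem 3.4.** *Let Assumption A hold. Let $A$ be $\sigma$-perturbed, and fix $R_x,R_y>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, statements* (i) *and* (ii) *hold for every $\varepsilon\in(0,1)$.*

(i) *Suppose that there is a multiplier with $\|y^*\|\le R_y$, and that $0<\|x^*\|\le R_x$. Put*
$$\kappa=1+\frac{\|A\|^2}{\delta\varpi\|x^*\|^2}\Big(\frac{R_xR_y\sqrt N}{\sigma}+\frac{NR_y^2}{\varpi}\Big).$$
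*Then $\|x_n^D-x^*\|\le\varepsilon\|A\|R_y/\varpi$ for all $n$ beyond $O(\sqrt\kappa\log(2\kappa/\varepsilon))$.*

(ii) *Suppose that the problem is inconsistent and $\Omega\neq\emptyset$. Then $y^*:=\nabla f_\lambda(Ax^*)\ne0$. If $\|x^*\|\le R_x$ and $\|y^*\|\le R_y$, put*
$$\kappa=1+\frac{\|A\|^2}{\delta\lambda\|y^*\|^2}\Big(\frac{R_xR_y\sqrt N}{\sigma}+\frac{NR_x^2}{\lambda}\Big).$$
*Then $\Omega=\{x^*\}$, and $\|x_n^P-x^*\|\le\varepsilon R_x$ for all $n$ beyond $O(\sqrt\kappa\log(2\kappa/\varepsilon))$.*

*Furthermore, there is a Lebesgue-null set of matrices, depending only on $g,f,\lambda,\omega$, outside which the following holds.*

(iii) *If $\Omega\ne\emptyset$ and $x^*\ne0$, then the output $x_n$ of Algorithm 2 converges linearly to $x^*$.*

*Proof.* **Step 1. The consistent case.** Apply Theorem 3.1 to (D), with $R=R_y$, $\rho=R_x$ and failure probability $\delta/2$. Here $p^*=-x^*$, so Lemma 3.2 applies with
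$$\gamma=\frac{\delta\|x^*\|^2}{4000M}.$$
Since $\|x_n^D-x^*\|\le\|A\|\,\|y_n-y^*\|/\varpi$, statement (i) follows.

**Step 2. The inconsistent case.** If $\nabla f_\lambda(Ax^*)=0$, then $Ax^*\in Q$ and $0\in\partial g(x^*)$, so the problem is consistent. Hence $y^*\neq0$. Apply Theorem 3.1 to (P), with $R=R_x$, $\rho=R_y$ and failure probability $\delta/2$. By (3.2), $x^*$ is an isolated point of the convex set $\Omega$, so $\Omega=\{x^*\}$. Lemma 3.2 gives the rest of (ii).

**Step 3. Almost every matrix.** Take $A$ standard Gaussian. For each pair of positive integers $R_x,R_y$, the matrices that are exceptional in Steps 1 and 2 for every $\delta=1/2,1/3,\dots$ form a null set. Remove these countably many null sets, the null set of Lemma 3.3, and the zero matrix.

Suppose that the problem is consistent and $x^*\ne0$. Then a multiplier exists, and $x_n^D\to x^*$ linearly by (i). In particular, $\operatorname{dist}(Ax_n^D,Q)\le1/n$ for all large $n$, so eventually $x_n=x_n^D$.

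Suppose that the problem is inconsistent and $\Omega\neq\emptyset$. Then $x_n^P\to x^*$ linearly by (ii). If the second run exists, the attained optimal value of (1.3) exceeds $\min g+\min f$. For $x\in C$,
$$g(x)+f_\lambda(Ax)\le\min g+\min f+\frac{\operatorname{dist}(Ax,Q)^2}{2\lambda}.$$
Hence $\operatorname{dist}(Ax,Q)$ is bounded away from zero on $C$, so eventually $x_n=x_n^P$. □

The proof also explains the consistency hypothesis of [24]. For almost every $A$, it holds whenever (1.3) has more than one solution, that is, whenever the outer level has a choice to make.

The next result expresses the bound through the unperturbed data alone.

**Corollary 3.5.** *Let Assumption A hold with $\omega(x)=\frac12\|x-c\|^2$ and $\|c\|\le1$. Let $\|A_0\|\le1$, and suppose that, for some $\alpha\in(0,1]$,*
$$\alpha\mathbb B\subset A_0(C\cap\mathbb B)-Q,\qquad\operatorname{dist}(0,Q)\ge\alpha.$$
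*Let $A=A_0+\nu W/\sqrt N$, with $W$ standard Gaussian and $0<\nu\le\alpha/6$. With probability at least $1-\delta-e^{-N/2}$, the problem is consistent and, for every $\varepsilon\in(0,1)$, we have $\|x_n^D-x^*\|\le\varepsilon$ after*
$$O\Big(\sqrt{\frac{N}{\alpha^3\nu\delta}}\ \log\frac{N}{\alpha\nu\delta\varepsilon}\Big)$$
*iterations.*

*Proof.* By Lemma 2.2, $\|A-A_0\|\le\alpha/2$ except with probability $e^{-N/2}$. Given $y\ne0$, choose $x\in C\cap\mathbb B$ and $z\in Q$ with $A_0x-z=-\alpha y/\|y\|$. The objective $D$ of (D) satisfies
$$-D(y)\le\omega(x)+\langle y,Ax-z\rangle\le2-\alpha\|y\|/2,\qquad -D(0)\ge0.$$
Hence a multiplier exists, $\|y^*\|\le4/\alpha$, and $\omega(x^*)=-D(y^*)\le2$. It follows that $\|x^*\|\le3$. Also $\|x^*\|\ge\alpha/\|A\|\ge\alpha/2$. Theorem 3.4(i) now applies with $\kappa=O(N/(\alpha^3\nu\delta))$. □

Finally, we remove smoothness. For a compact convex set $K\subset\mathbb R^N$ and a standard Gaussian vector $\xi$, put
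$$b(p)=\max_{z,z'\in K}\langle p,z-z'\rangle,\qquad w(K)=\mathbb E\,b(\xi).$$
Then $\sqrt{2/\pi}\,\operatorname{diam}K\le w(K)\le\sqrt N\operatorname{diam}K$.

**Theorem 3.6.** *Let $T$ be maximal monotone on $\mathbb R^N$, with domain contained in a compact convex set $K$. Let $\sigma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the inclusion $\sigma\xi\in Tz$ has a unique solution $z^*$, and*
$$\|z-z^*\|\le\frac{13000\,w(K)}{\sigma\delta}\operatorname{dist}(\sigma\xi,Tz)\qquad\text{for all }z\in\operatorname{dom}T.\tag{3.11}$$

*Proof.* After scaling and translating, assume that $\s igma=1$, $0\in K$ and $w:=w(K)>0$. Put
$$\eta=\frac{\delta}{13000w},\qquad\epsilon=\frac1{2000},\qquad H=(I+\eta T^{-1})^{-1},\qquad J=I-H.$$
The operator $T$ is surjective because its domain is bounded, and $H$ and $J$ are firmly nonexpansive [3]. The map $J$ takes values in $\eta K$, and
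$$J(q+\eta z)=\eta z\qquad\text{whenever }q\in Tz.\tag{3.12}$$

**Step 1. A set of large measure.** The divergence of $J$ is bounded and nonnegative almost everywhere. Gaussian integration by parts gives
$$\mathbb E\operatorname{div}J(\xi)=\mathbb E\langle\xi,J(\xi)\rangle\le\eta w.$$
Let $G$ be the set of points $p$ such that
$$\eta b(p)\le\epsilon\qquad\text{and}\qquad\int_0^tP_r(\operatorname{div}J)(p)\,dr\le\epsilon t\quad\text{for all }t>0.$$
By Lemma 2.5(ii) and Markov's inequality, $\mathbb P(\xi\notin G)\le2\eta w/\epsilon$.

**Step 2. Contraction at points of $G$.** We claim that
$$\|J(p+h)-J(p)\|\le\|h\|/2\qquad\text{for all }p\in G,\ h\in\mathbb R^N.\tag{3.13}$$
Put $a=\|h\|$ and $D=J(p+h)-J(p)$, and suppose that $\|D\|>a/2$. Then $0<a<2\eta\operatorname{diam}K\le3\eta w$, so $98a^2\le1/2$. By the definition of $G$, there is $t\in[49a^2,98a^2]$ with $P_t(\operatorname{div}J)(p)\le2\epsilon$. Note that $s_t\ge7a$.

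With a new standard Gaussian vector $\xi'$, put
$$p'=e^{-t}p+s_t\xi',\qquad Y=J(p')-J(p),\qquad U=\langle Y,p'-p\rangle .$$
Firm nonexpansiveness gives $U\ge\|Y\|^2$. Both $|\langle Y,p\rangle|$ and $|\langle D,p\rangle|$ are at most $\eta b(p)\le\epsilon$. Integration by parts therefore yields
$$\mathbb EU\le s_t^2P_t(\operatorname{div}J)(p)+t\epsilon\le5t\epsilon.$$
Monotonicity of $J$ gives $\langle Y-D,p'-p-h\rangle\ge0$. Expanding this inequality and using $a\|Y\|\le U+a^2/4$, we obtain
$$s_t\langle D,\xi'\rangle\le U+a\|Y\|+a\|D\|+t\epsilon\le2U+\tfrac32a\|D\|+t\epsilon .$$
The right side is nonnegative, so we may take positive parts and then expectations:
$$\Big(\frac7{\sqrt{2\pi}}-\frac32\Big)a\|D\|\le11t\epsilon\le0.54a^2.$$
The left side exceeds $0.64a^2$. This contradiction proves (3.13).

**Step 3. Return to the solution.** If $\eta b(Hp)\le1$, the ratio of the Gaussian density at $Hp$ to that at $p$ is
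$$\exp\big(\langle Hp,Jp\rangle+\tfrac12\|Jp\|^2\big)\le3.$$
Since $H$ is nonexpansive, its Jacobian determinant is at most one in absolute value. The area formula gives
$$\mathbb P\big(\xi\in H(\mathbb R^N\setminus G)\big)\le\mathbb P(\eta b(\xi)>1)+3\,\mathbb P(\xi\notin G)\le12001\eta w\le\delta.$$
Outside this event, take any $z^*$ with $\xi\in Tz^*$. Since $H(\xi+\eta z^*)=\xi$, the point $\xi+\eta z^*$ lies in $G$. For $q\in Tz$, relations (3.12) and (3.13) give
$$\eta\|z-z^*\|\le\tfrac12\|q-\xi\|+\tfrac\eta2\|z-z^*\|.$$
This proves (3.11), and uniqueness follows. □

To apply this theorem to (1.2), consider the optimality operator
$$T(x,y)=\big(\partial g(x)+A^{\mathsf T}y,\ \partial f^*(y)-Ax\big).$$
For $A\neq0$ and $\tau=1/(2\|A\|)$, let $S(x,y)=(x^+,y^+)$ be the primal-dual step of [6]:
$$x^+=\operatorname{prox}_{\tau g}(x-\tau A^{\mathsf T}y),\qquad y^+=\operatorname{prox}_{\tau f^*}\big(y+\tau A(2x^+-x)\big).$$
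Let $\|\cdot\|_\Sigma$ be the norm defined by the matrix
$$\Sigma=\begin{pmatrix}I/\tau&-A^{\mathsf T}\\-A&I/\tau\end{pmatrix}.$$
As in [12], run the iteration of Lemma 2.6, and restart it whenever $\|z-Sz\|_\Sigma$ has been halved. Unlike Algorithms 1 and 2, this method uses $\|A\|$.

**Corollary 3.7.** *Consider either of the following problems.*

(i) *The problem $\min_x g(x)-\sigma\langle\xi_1,x\rangle+f(Ax+\sigma\xi_2)$, where $A\ne0$ is fixed, $g,f\in\Gamma_0$, the set $\operatorname{dom}g\times\operatorname{dom}f^*$ lies in a compact convex set $K$, and $(\xi_1,\xi_2)$ is standard Gaussian. Put $\chi=w(K)/(\sigma\delta)$.*

(ii) *The matrix game $\min_x\max_y\langle y,Ax\rangle$ over probability simplices, where $A$ is $\sigma$-perturbed. Put $\chi=\sqrt{N\log N}/(\sigma\delta)$.*

*With probability at least $1-\delta$, the problem has a unique saddle point $z^*$, and its optimality operator satisfies $\|z-z^*\|\le O(\chi)\operatorname{dist}(0,Tz)$. On this event, for every $\varepsilon\in(0,1)$, the restarted method reduces the distance to $z^*$ by the factor $\varepsilon$ within*
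$$O\Big((1+\chi\|A\|)\log\frac{2+\chi\|A\|}{\varepsilon}\Big)$$
*iterations.*

*Proof.* In case (i), the error bound is Theorem 3.6.

In case (ii), let $\Pi$ denote the projection orthogonal to the all-ones vector $\mathbf 1$, in either space. For $x$ and $y$ in the simplices, modulo multiples of $\mathbf 1$,
$$Wx=\Pi W\Pi x+\Pi W\mathbf 1/m,\qquad W^{\mathsf T}y=\Pi W^{\mathsf T}\Pi y+\Pi W^{\mathsf T}\mathbf 1/k.$$
Multiples of $\mathbf 1$ are absorbed by the normal cones. The matrix $\Pi W\Pi$ and the two constant vectors are independent. The vectors have covariances $\Pi/m$ and $\Pi/k$, both at least $\Pi/N$.

The optimality operator therefore has the law of $T'-\sigma\xi/\sqrt N$, where $T'$ is maximal monotone and independent of $\xi$. Its domain $K$ is the product of the simplices, for which $w(K)\le4\sqrt{2\log N}$. Apply Theorem 3.6 conditionally on $T'$.

In both cases, the spectrum of $\Sigma$ lies in $[\|A\|,3\|A\|]$, and $\Sigma(z-Sz)\in T(Sz)$. Hence $S$ is nonexpansive in $\|\cdot\|_\Sigma$, and the error bound gives
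$$\|z-z^*\|_\Sigma\le O(1+\chi\|A\|)\,\|z-Sz\|_\Sigma .$$
By Lemma 2.6, each halving takes $O(1+\chi\|A\|)$ iterations. The stated count follows. □

## 4. ILLUSTRATIONS

We give two examples that test the sharpness of the estimates. The first shows that the dependence on dimension, noise and failure probability in the two error bounds has the right order.

**Example 4.1.** Let $K=[-m^{-1/2},m^{-1/2}]^m$, and let $\xi\in\mathbb R^m$ be standard Gaussian. For $\delta\in(0,1)$,
$$\mathbb P\Big(\min_i|\xi_i|\le\frac\delta m\Big)\ge1-e^{-0.48\delta}\ge\frac\delta3 .$$
Work on this event, and let $i$ attain the minimum.

In Theorem 3.1, take $\psi=\iota_K$, $\varphi(z)=z$ on $\mathbb R$, and $B=\sigma\xi^{\mathsf T}$. Then $\|u^*\|=\|p^*\|=1$. Setting the $i$th coordinate of $u^*$ to zero gives a point at squared distance $1/m$ with objective gap $\sigma|\xi_i|/\sqrt m$. The constant in (3.2) must therefore be at least $\sqrt m/(\sigma\delta)$. This matches the first term of $M$, which is the larger one when $\sigma\le\rho/(\ell R\sqrt N)$.

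In Theorem 3.6, take $T=\partial\iota_K$, so that $w(K)=2\sqrt{2m/\pi}$. Changing the sign of the $i$th coordinate of $z^*$ gives a point at distance $2/\sqrt m$ with residual $\sigma|\xi_i|$. The constant in (3.11) must therefore be at least $2\sqrt m/(\sigma\delta)$.

The second example gives a lower bound on the number of iterations.

**Example 4.2.** Let $m=k=n$ be large, and put $\sigma=n^{-2}$ and $A_0=\operatorname{diag}(j/n)_{j=1}^n$. Fix a unit vector $c$, and take
$$\omega(x)=\tfrac12\|x-c\|^2,\qquad g=0,\qquad f=\iota_{\{d\}},\qquad d=A_0c+n^{-3}\zeta,$$
where, for the moment, $\zeta$ is standard Gaussian and independent of $W$. With $A=A_0+\sigma W$ and $r=Ac-d$,
$$x^*=c-A^{-1}r,\qquad y^*=(AA^{\mathsf T})^{-1}r.$$

The following three properties hold together with probability at least $0.9$.

- $\|\sigma W\|\le3n^{-3/2}$. Thus the increasingly ordered singular values $a_j$ of $A$ satisfy $|na_j-j|\le3n^{-1/2}$.
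- $\|A_0^{-1}r\|\le10/n$. This follows from $\mathbb E\|A_0^{-1}r\|^2\le4/n^2$ and Markov's inequality.
- Every coordinate of $r$ in the left singular basis of $A$ has modulus at least $n^{-5}$. Indeed, given $W$, these coordinates are Gaussian with standard deviation $n^{-3}$.

By Fubini's theorem, we can fix $\zeta$ so that the same probability bound holds over $W$. The first two properties and $A^{-1}=(I+\sigma A_0^{-1}W)^{-1}A_0^{-1}$ give $\|x^*-c\|\le20/n$ and $\|y^*\|\le40$.

Consider any method whose point after $i$ iterations lies in
$$c+\operatorname{span}\{(A^{\mathsf T}A)^lA^{\mathsf T}r:\ 0\le l<i\}.$$
This includes the run on (D), and the algorithms of [17, 19, 24] started at $c$. For such a point $x$, we have $Ax-d=q(AA^{\mathsf T})r$ for a polynomial $q$ of degree at most $i$ with $q(0)=1$. If $i<n$, Lagrange interpolation gives
$$1=\sum_{j=1}^nq(a_j^2)\prod_{l\ne j}\frac{a_l^2}{a_l^2-a_j^2}.$$
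At the nodes $a_j=j/n$, the $j$th product has modulus
$$\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le2.$$
Perturbing the nodes as above multiplies this by $\exp(O(n^{-1/2}\log n))$, so each product has modulus at most $3$. Hence $|q(a_j^2)|\ge1/(3n)$ for some $j$, and
$$\|x-x^*\|\ge\frac{\|Ax-d\|}{\|A\|}\ge\frac{n^{-6}}4=\frac{\sigma^3}4 .$$
Every such method needs at least $\sigma^{-1/2}$ iterations to reach an error below $\sigma^3/4$.

On this family, Theorem 3.4(i) gives $O(N^{1/4}\sigma^{-1/2}\log(1/\sigma))$ iterations with probability at least $0.8$. We have not closed the remaining factor $N^{1/4}\log(1/\sigma)$. We also leave open whether perturbing $A$ alone gives linear convergence for (1.2) when the problem is inconsistent and both functions are general nonsmooth convex functions.
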